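# ONE-PATH INFERENCE FOR SMALL VARIANCE SELF-STABILIZING DIFFUSIONS WITH STEEP INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one path, on a fixed time interval, of a self-stabilizing diffusion with drift $V(\alpha,x)$, attractive interaction $\beta\varphi(x)$ and noise amplitude $\varepsilon\to0$. For smooth interactions, Genon-Catalot and Larédo showed that $\alpha$ is estimated at rate $\varepsilon^{-1}$ and that $\beta$ cannot be estimated. We ask for which interactions one path is enough. In a class of monotone interactions allowing cusps and a jump at the origin, we prove that $\beta$ can be consistently estimated if and only if $\varphi(x)/x\to\infty$ as $x\downarrow0$. The same condition is necessary and sufficient for improving the rate $\varepsilon^{-1}$ for $\alpha$. Under this condition we establish local asymptotic normality and build efficient estimators. The optimal rates are $\varepsilon/r^2$ for $\alpha$ and $\varepsilon/r$ for $\beta$, where $r\varphi(r)=\varepsilon^2$. For $\varphi=\operatorname{sgn}$ they equal $\varepsilon^{-3}$ and $\varepsilon^{-1}$. Finally, $\alpha$ can be estimated with no loss of efficiency when the whole interaction function is unknown.

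**Keywords and phrases:** McKean–Vlasov equation, small noise, non-Lipschitz interaction, local asymptotic normality, adaptive estimation.

**AMS Classification.** 60J60, 62F12, 62M05.

## 1. Introduction

We observe on $[0,T]$ a single trajectory of the one-dimensional process
$$dX_t=V(\alpha,X_t)\,dt-\beta\,(\varphi*u_t)(X_t)\,dt+\varepsilon\,dW_t,\qquad X_0=x_0. \tag{1}$$
Here $W$ is a Wiener process and $u_t$ is the law of $X_t$. The function $\varphi$ is odd and nondecreasing, so that the process is attracted by its own distribution. The parameter $\theta=(\alpha,\beta)$ is unknown, while $x_0$ and $\varepsilon\le1$ are known. As $\varepsilon\to0$, the path converges to the solution of
$$dx_t(\alpha)=V(\alpha,x_t(\alpha))\,dt,\qquad x_0(\alpha)=x_0. \tag{2}$$

Genon-Catalot and Larédo (2021a) studied this experiment for smooth interactions. Their approximate likelihood replaces $u_t$ by the Dirac mass at $x_t(\alpha)$. It estimates $\alpha$ at rate $\varepsilon^{-1}$, but its information on $\beta$ stays bounded, and they turn to $n$ independent paths to recover $\beta$. In their information formulas, $\varphi$ appears only through its slope at zero. This suggests a question: *which interactions can be estimated from a single path, and how much does self-stabilization then help in estimating $\alpha$?*

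The answer is governed by a length $r=r_\varepsilon$ and a time $\tau=\tau_\varepsilon$, defined by
$$r\varphi(r)=\varepsilon^2,\qquad \tau=\frac{r^2}{\varepsilon^2}=\frac r{\varphi(r)}. \tag{3}$$
We show that one path determines $\beta$ exactly when $\tau\to0$. In that case $X_t-x_t(\alpha)$ has size $r\ll\varepsilon$ and decorrelates in time $\tau$. The optimal errors are $r\sqrt\tau=\varepsilon\tau$ for $\alpha$ and $\sqrt\tau$ for $\beta$.

| $\varphi(x)$, $x>0$ | error on $\alpha$ | error on $\beta$ |
|---|---|---|
| $x$ (known case) | $\varepsilon$ | no consistent estimator |
| $x\log(1+1/x)$ | $\varepsilon/\log(1/\varepsilon)$ | $(\log(1/\varepsilon))^{-1/2}$ |
| $x^\gamma$, $0<\gamma<1$ | $\varepsilon^{(3-\gamma)/(1+\gamma)}$ | $\varepsilon^{(1-\gamma)/(1+\gamma)}$ |
| $1$ | $\varepsilon^3$ | $\varepsilon$ |

The earlier consistency results for the interaction that we know of require a long observation time or many particles. For long times, see Genon-Catalot and Larédo (2021b, 2024) and Pavliotis and Zanoni (2022). For many particles, see Della Maestra and Hoffmann (2022) and Heidari and Podolskij (2025) on local asymptotic normality (LAN), and Amorino *et al.* (2026) on singular repulsion.

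For classical small noise diffusions, rates between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ occur when the path crosses a cusp of the drift, and the limits are not Gaussian (Kutoyants, 2018). Here the singularity travels with the path and is smoothed by $u_t$, so the experiment is regular. For power functions, the scales (3) are those of the Peano example in Delarue and Flandoli (2014).

Section 2 gives the assumptions and an example. Section 3 describes the process at the scales (3). Section 4 contains the criterion, the LAN property and the efficient estimators. Section 5 treats an unknown interaction function, and Section 6 concludes. All proofs are in the Appendix.

## 2. Framework and preliminary results

### 2.1. Assumptions

Fix $q\ge1$. Let $\mathcal F_q$ be the set of odd nondecreasing functions $\psi$ such that $x^{-q}\psi(x)$ is positive and nonincreasing on $(0,\infty)$. Such a function is locally Lipschitz on $(0,\infty)$, with $0\le x\psi'(x)\le q\psi(x)$, and it may jump at $0$. The class is stable under sums. It contains the functions $\operatorname{sgn}(x)|x|^\gamma$, $0\le\gamma\le q$, and every nonzero odd nondecreasing function that is concave on $(0,\infty)$.

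The following assumptions are in force throughout.

- **[H0]** $\Theta=\Theta_\alpha\times\Theta_\beta$, where $\Theta_\alpha\subset\mathbb R$ and $\Theta_\beta\subset(0,\infty)$ are nondegenerate compact intervals.
- **[H1]** $V$ is $C^2$ on a neighbourhood of $\Theta_\alpha\times\mathbb R$. Uniformly in $\alpha\in\Theta_\alpha$, its derivatives of order $0,1,2$ grow at most polynomially in $x$, and $\partial_xV\le L$ for some $L\ge0$.
- **[H2]** $\varphi\in\mathcal F_q$.

Under [H2], equation (3) defines $r$ uniquely and $r\to0$. We call the interaction *steep* if

- **[H3]** $\varphi(x)/x\to+\infty$ as $x\downarrow0$.

Condition [H3] is equivalent to $\tau\to0$. We write $\mathbb P_\theta$ for the law of $X$, and $a_\theta(t,x)=V(\alpha,x)-\beta\varphi*u_t(x)$ for its drift.

**Proposition 2.1.** *Equation (1) has a unique strong solution whose moments of all orders are bounded on $[0,T]$. Its law is equivalent to that of $x_0+\varepsilon W$. For every integer $p\ge1$, we have $\mathbb E_\theta|X_t-x_t(\alpha)|^{2p}\le C_p\varepsilon^{2p}$, uniformly in $\theta$ and $t\le T$.*

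### 2.2. An explicit example

Take $V(\alpha,x)=\alpha$ and $\varphi=\operatorname{sgn}$. The distribution function of $X_t$ then solves a viscous Burgers equation (see Jourdain and Malrieu, 2008, for its long time behaviour). Here $r=\tau=\varepsilon^2$, and Brownian scaling gives
$$X_t=x_0+\alpha t+\varepsilon^2Y_{t/\varepsilon^2},$$
where $Y$ solves (1) with $V=0$, $x_0=0$ and $\varepsilon=1$. The centered stationary density of $Y$ and the corresponding restoring force are
$$\rho_\beta(y)=\frac{\beta}{2\cosh^2(\beta y)},\qquad b_\beta(y)=\beta\tanh(\beta y). \tag{4}$$
We thus observe a straight line with errors of size $\varepsilon^2$, over about $\varepsilon^{-2}$ relaxation times. This explains the precision $\varepsilon^3$.

## 3. Properties of the process at the scales $r$ and $\tau$

For a density $\rho$, write $\rho[g]=\int g\rho$. Set $\|g\|_k=\sup_y|g(y)|(1+|y|)^{-k}$. A family of smooth functions is *tame* if, for each $j\ge0$, their $j$-th derivatives are uniformly bounded in some norm $\|\cdot\|_k$. Within a tame family, pointwise convergence implies convergence of each derivative in a suitable norm $\|\cdot\|_k$.

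For $0<\kappa\le1$, let $\mathcal K_\kappa=\{\psi\in\mathcal F_q:\kappa\le\psi(1)\le1/\kappa\}$. This set is compact for locally uniform convergence on $(0,\infty)$, and its elements satisfy $\|\psi\|_q\le1/\kappa$.

**Proposition 3.1.** *For each $\psi\in\mathcal F_q$ there is a unique even, absolutely continuous probability density $\rho_\psi$, with moments of all orders, such that*
$$\rho_\psi'=-2b_\psi\rho_\psi,\qquad b_\psi=\psi*\rho_\psi. \tag{5}$$
*For each $\kappa$, the following holds on $\mathcal K_\kappa$.*

*(i) With $C$ depending only on $\kappa$ and $q$,*
$$\rho_\psi\le C,\qquad \rho_\psi(z)\le C\rho_\psi(y)e^{-\kappa(z-y)}\quad(0\le y\le z). \tag{6}$$

*(ii) The derivative $d_\psi=\frac{\partial}{\partial a}b_{a\psi}\big|_{a=1}$ exists. The functions $b_\psi$ and $d_\psi$ are odd and not identically zero. They form a tame family and depend continuously on $\psi$.*

We call $\rho_\psi$ the *profile* of $\psi$. By uniqueness, the dilated kernel $\psi^\ell(y)=\ell\psi(\ell y)$ satisfies
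$$\rho_{\psi^\ell}(y)=\ell\rho_\psi(\ell y),\qquad b_{\psi^\ell}(y)=\ell b_\psi(\ell y). \tag{7}$$

Now set $\psi_\varepsilon(y)=\varphi(ry)/\varphi(r)$. All the kernels $\beta\psi_\varepsilon$ belong to one set $\mathcal K_\kappa$. Omitting $\varepsilon$ from the notation, we write
$$\rho_\beta=\rho_{\beta\psi_\varepsilon},\qquad b_\beta=b_{\beta\psi_\varepsilon},\qquad \dot b_\beta=\partial_\beta b_\beta=\beta^{-1}d_{\beta\psi_\varepsilon},\qquad Z_t=\frac{X_t-x_t(\alpha)}r.$$

**Theorem 3.1.** *Assume [H3]. There are $\lambda,C,k>0$ such that, for small $\varepsilon$, all $\theta\in\Theta$ and all $t\in(0,T]$,*
$$\mathbb E_\theta e^{\lambda|Z_t|}\le C,\qquad|\mathbb E_\theta X_t-x_t(\alpha)|\le Cr^2. \tag{8}$$
*Moreover,*
$$a_\theta(t,x_t(\alpha)+rz)=V(\alpha,x_t(\alpha))-\frac r\tau\big(b_\beta(z)+e_t^\theta(z)\big), \tag{9}$$
*where*
$$\|e^\theta_t\|_k\le C\big((1+t/\tau)^{-2}+\tau^{3/5}\big). \tag{10}$$

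For the statistical study, it is essential that the exponent in (10) exceeds $1/2$. By (9),
$$dZ_t=-\tau^{-1}\big(b_\beta+e^\theta_t\big)(Z_t)\,dt+\tau^{-1/2}dW_t. \tag{11}$$
This fast ergodic diffusion takes the place of the Gaussian approximation of the smooth case. Define
$$\mathcal Rg(y)=\frac2{\rho_\beta(y)}\int_y^\infty\big(g-\rho_\beta[g]\big)\rho_\beta .\tag{12}$$

**Corollary 3.1.** *Assume [H3], and let $c\in C^1[0,T]$ and $k\ge0$. Uniformly over Borel functions $g$ with $\|g\|_k\le1$, we have $\|\mathcal Rg\|_k\le C$ and*
$$\mathbb E_\theta\left|\frac1{\sqrt\tau}\int_0^Tc(t)\big(g(Z_t)-\rho_\beta[g]\big)dt-\int_0^Tc(t)\,\mathcal Rg(Z_t)\,dW_t\right|\le C\tau^{1/10}. \tag{13}$$

## 4. Parametric inference from one path

Write $\dot x_t(\alpha)=\partial_\alpha x_t(\alpha)$. From now on we add an identifiability assumption.

- **[S]** The map $\alpha\mapsto(x_t(\alpha))_{t\le T}$ is injective, and $\Sigma(\alpha)=\int_0^T\dot x_t(\alpha)^2dt>0$ on $\Theta_\alpha$.

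### 4.1. When one path is enough

**Theorem 4.1.** *The following are equivalent.*

*(a) [H3] holds.*

*(b) Some estimator of $\beta$ is consistent as $\varepsilon\to0$ at every interior point of $\Theta$.*

*(c) Some estimator $\alpha_\varepsilon$ satisfies $\sup_{\theta\in\Theta}\mathbb P_\theta(|\alpha_\varepsilon-\alpha|>\eta\varepsilon)\to0$ for all $\eta>0$.*

### 4.2. The exact likelihood

In the rest of Sections 4 and 5, $\theta$ is an interior point of $\Theta$ and limits are taken under $\mathbb P_\theta$. Set $\Gamma_\varepsilon=\operatorname{diag}(\varepsilon\tau,\sqrt\tau)$ and
$$\Delta_\varepsilon=\int_0^T\begin{pmatrix}\dot x_t(\alpha)\,b_\beta'(Z_t)\\-\dot b_\beta(Z_t)\end{pmatrix}dW_t,\qquad I_\varepsilon=\begin{pmatrix}\Sigma(\alpha)\,\rho_\beta[b_\beta'^2]&0\\0&T\rho_\beta[\dot b_\beta^2]\end{pmatrix}. \tag{14}$$

**Theorem 4.2.** *Assume [H3]. The matrices $I_\varepsilon$ and $I_\varepsilon^{-1}$ are bounded, and $I_\varepsilon^{-1/2}\Delta_\varepsilon\to_{\mathcal L}\mathcal N_2(0,\mathrm{Id})$. For every bounded family $h=h_\varepsilon\in\mathbb R^2$,*
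$$\log\frac{d\mathbb P_{\theta+\Gamma_\varepsilon h}}{d\mathbb P_\theta}=h^\top\Delta_\varepsilon-\tfrac12h^\top I_\varepsilon h+o_P(1). \tag{15}$$

The local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8) applies along subsequences on which $I_\varepsilon$ converges. It gives $\Gamma_\varepsilon$ and $I_\varepsilon^{-1}$ as lower bounds for the order of the errors and for their normalized covariance. Since $\varepsilon\tau=\varepsilon^3/\varphi(r)^2$, no interaction in $\mathcal F_q$ allows a faster rate than $\varepsilon^{-3}$. This rate occurs exactly when $\varphi(0+)>0$.

**Remark 4.1.** If $\varphi$ is regularly varying at $0$ with index $\gamma\in[0,1]$, then $\psi_\varepsilon\to\operatorname{sgn}(y)|y|^\gamma$. By Proposition 3.1, $I_\varepsilon$ converges to the matrix (14) computed with this kernel.

One might try to keep the approximate likelihood of the smooth theory. For known $\alpha$, its maximizer over $\beta\in\mathbb R$ is
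$$\check\beta=-\frac{\int_0^T\varphi(X_t-x_t(\alpha))\,\big(dX_t-V(\alpha,X_t)dt\big)}{\int_0^T\varphi^2(X_t-x_t(\alpha))\,dt}.$$

**Proposition 4.1.** *If $\varphi(x)=\operatorname{sgn}(x)|x|^\gamma$ with $0\le\gamma<1$, then $\check\beta\to c_\gamma\beta$ in probability, where $0<c_\gamma<1$ and $c_0=1/2$.*

The estimators must therefore take account of the shape of $u_t$.

### 4.3. Efficient estimators

We start from a least squares estimator and a moment estimator:
$$\tilde\alpha\in\arg\min_{a\in\Theta_\alpha}\int_0^T(X_t-x_t(a))^2dt,\qquad \tilde\beta=\Pi\left(\frac{\varepsilon^2T^2}{\int_0^T\!\int_0^T(R_t-R_s)\varphi(R_t-R_s)\,ds\,dt}\right). \tag{16}$$
Here $R_t=X_t-x_t(\tilde\alpha)$, and $\Pi$ is the projection on $\Theta_\beta$.

**Proposition 4.2.** *Under [H3], $\tilde\alpha-\alpha=O_P(\varepsilon\tau)$ and $\tilde\beta-\beta=O_P(\sqrt\tau)$.*

We then apply one correction step. Put
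$$g_\psi=b_\psi b_\psi'-\tfrac12b_\psi'',\qquad\chi_\beta=b_\beta\dot b_\beta-\tfrac12\dot b_\beta'.$$
For a working interaction $\Phi\in\mathcal F_q$, define
$$\hat\alpha(\Phi)=\tilde\alpha+\frac{\int_0^T\dot x_t(\tilde\alpha)\,g_{\Phi/\varepsilon^2}(R_t)\,dt}{\int_0^T\dot x_t(\tilde\alpha)^2\,g'_{\Phi/\varepsilon^2}(R_t)\,dt},\qquad \hat\beta=\tilde\beta-\frac{\int_0^T\chi_{\tilde\beta}(R_t/r)\,dt}{T\rho_{\tilde\beta}[\dot b_{\tilde\beta}^2]}. \tag{17}$$
A ratio with zero denominator is set to $0$.

**Theorem 4.3.** *Under [H3], the estimator $\hat\theta=(\hat\alpha(\tilde\beta\varphi),\hat\beta)$ is asymptotically efficient:*
$$\Gamma_\varepsilon^{-1}(\hat\theta-\theta)=I_\varepsilon^{-1}\Delta_\varepsilon+o_P(1). \tag{18}$$

*Example (continued).* Under the density (4), $U=\tanh(\beta y)$ is uniform on $[-1,1]$. Hence
$$\rho_\beta[b_\beta'^2]=\beta^4\,\mathbb E(1-U^2)^2=\frac{8\beta^4}{15},\qquad\rho_\beta[\dot b_\beta^2]=\mathbb E\big(U+(1-U^2)\operatorname{artanh}U\big)^2=\frac{15+2\pi^2}{45}.$$
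As $\Sigma=T^3/3$, we obtain
$$\begin{pmatrix}\varepsilon^{-3}(\hat\alpha-\alpha)\\ \varepsilon^{-1}(\hat\beta-\beta)\end{pmatrix}\to_{\mathcal L}\mathcal N_2\left(0,\operatorname{diag}\Big(\frac{45}{8\beta^4T^3},\ \frac{45}{(15+2\pi^2)T}\Big)\right).$$

## 5. Estimation with an unknown interaction function

Suppose now that the statistician only knows that $\beta\varphi\in\mathcal F_q$. The estimator $\tilde\alpha$ does not use the interaction, so the rate for $\alpha$ is unchanged. We show that the optimal variance is unchanged too. As in the symmetric location model (Stone, 1975), the reason is a parity property.

Let $d_K$ be the uniform distance between distribution functions, and let $\hat\mu=T^{-1}\int_0^T\delta_{R_t}dt$. Choose $\hat\Phi\in\mathcal F_q$ minimizing
$$\Phi\mapsto d_K\big(\hat\mu,\rho_{\Phi/\varepsilon^2}\big)$$
up to an error $\varepsilon$. The set of profiles is separable for $d_K$, so this choice can be made measurably.

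**Theorem 5.1.** *Assume [H3].*

*(i) The estimator $\hat\alpha(\hat\Phi)$ satisfies the first coordinate of (18). It is thus asymptotically equivalent to an efficient estimator in the model where $\beta$ and $\varphi$ are both known.*

*(ii) Suppose that $\varphi$ is concave on $(0,\infty)$, and restrict the minimization to such functions. Then (i) still holds, and*
$$\frac{\hat\Phi(ry)}{\beta\varphi(ry)}\to1$$
*in probability, locally uniformly in $y>0$.*

In the concave case, one path therefore recovers the whole interaction function at the scale that the path explores.

## 6. Concluding remarks

Within $\mathcal F_q$, an infinite slope at the origin is exactly what makes $\beta$ estimable from one path on a fixed interval. It also changes the source of the information on $\alpha$. To first order, all of it comes from the position of $u_t$, which the interaction reveals.

This relies on $u_t$ being deterministic. In the system of $N$ interacting particles, the Girsanov formula gives a Kullback–Leibler divergence $O(N(\alpha-\alpha^\circ)^2/\varepsilon^2)$ between two values $\alpha,\alpha^\circ$, even if all particles are observed. The precision $\varepsilon\tau$ therefore requires $N$ to be at least of order $\tau^{-2}$. We have not proved that this size is sufficient. Discrete observations and higher dimensions are not treated either.

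## 7. Appendix

Constants $C,c,k$ may change from line to line. They do not depend on $\varepsilon$, $\theta$ or time.

### 7.1. Proof of Section 2

We use two standard tools.

*Symmetrization.* Let $\xi,\zeta$ have laws $\mu,\nu$, and let $(\bar\xi,\bar\zeta)$ be an independent copy of $(\xi,\zeta)$. For $\psi$ odd and nondecreasing,
$$\mathbb E[f(\xi)\,\psi*\mu(\xi)]=\tfrac12\mathbb E[(f(\xi)-f(\bar\xi))\psi(\xi-\bar\xi)], \tag{19}$$
$$\mathbb E[(\xi-\zeta)(\psi*\mu(\xi)-\psi*\nu(\zeta))]\ge0. \tag{20}$$
Indeed, the left side of (20) equals $\frac12\mathbb E[(A-B)(\psi(A)-\psi(B))]$ with $A=\xi-\bar\xi$ and $B=\zeta-\bar\zeta$.

*Anti-concentration.* Let $\xi_t=\int_0^ta_sds+B_t$, where $B$ is a Brownian motion, $a$ is adapted and $\mathbb E\int_0^ta_s^2ds\le M$. By Girsanov's theorem, the law of $\xi_t$ has relative entropy at most $M/2$ with respect to $\mathcal N(0,t)$. Hence, for any interval $J$ with $|J|<\sqrt t$,
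$$\mathbb P(\xi_t\in J)\le\frac{M/2+\log2}{\log(\sqrt t/|J|)}. \tag{21}$$

**Proof of Proposition 2.1.** The moment bound is obtained as in Herrmann *et al.* (2008) and Genon-Catalot and Larédo (2021a). Put $M_p(t)=\mathbb E(X_t-x_t(\alpha))^{2p}$. Itô's formula and (19) give
$$M_p'\le2pLM_p+p(2p-1)\varepsilon^2M_{p-1},$$
and we conclude by induction. For two solutions driven by the same $W$, (20) gives $\frac d{dt}\mathbb E(X_t-\tilde X_t)^2\le2L\,\mathbb E(X_t-\tilde X_t)^2$. This proves uniqueness.

For existence, let $V_j(x)=V(\alpha,(x\wedge j)\vee(-j))$. Let $\varphi_j$ be continuous and odd, linear on $[0,1/j]$, equal to $\varphi$ on $[1/j,j]$ and constant beyond $j$. These coefficients are bounded and Lipschitz, so the corresponding equation has a strong solution $X^j$ (Sznitman, 1991, Theorem 1.1).

The moment bound holds uniformly in large $j$, and so does (21) for $(X^j-x_0)/\varepsilon$. Consequently
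$$\eta_j(t)=\|V_j(X_t^j)-V(\alpha,X_t^j)\|_{L^2}+\|(\varphi_j-\varphi)(X^j_t-\bar X^j_t)\|_{L^2}$$
is bounded and tends to $0$ for each $t>0$. By (20),
$$\frac d{dt}\mathbb E(X^j_t-X^l_t)^2\le2L\,\mathbb E(X^j_t-X^l_t)^2+C(\eta_j(t)+\eta_l(t)).$$
Thus $X^j_t$ converges in $L^2$, uniformly in $t$, to some $X_t$. By (21), $X_t$ has no atoms for $t>0$. The drifts therefore converge in $L^1(dt\otimes\mathbb P)$, and $X$ solves (1).

The drift $a_\theta$ is locally bounded and the solution does not explode. Girsanov's theorem, with localization, gives the equivalence of laws. Finally, $x\,a_\theta(t,x)\le C(1+x^2)$, so all exponential moments of $X_t$ are bounded on $[0,T]$. We use this below to justify Itô's formula. □

### 7.2. Proofs of Section 3

**Proof of Proposition 3.1: existence and (i).** We use a fixed point argument, as Benachour *et al.* (1998) do for locally Lipschitz kernels. Let $\psi\in\mathcal K_\kappa$ and $A=1+1/\kappa$. Let $\mathcal C$ be the convex, weakly compact set of even probability measures such that $\mu([-A,A])\ge1/2$ and $\int e^{\kappa|y|/2}d\mu\le C_\kappa$. The constant $C_\kappa$ is chosen below.

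For $\mu\in\mathcal C$ and $y\ge0$,
$$\psi*\mu(y)=\int\tfrac12\big(\psi(y-z)+\psi(y+z)\big)\mu(dz).$$
The integrand is nonnegative, and it is at least $\kappa$ when $|z|\le y-1$. Hence $\psi*\mu\ge\kappa/2$ on $[A+1,\infty)$.

The density $p_\mu\propto\exp(-2\int_0^y\psi*\mu)$ is therefore even, nonincreasing on $[0,\infty)$, and decays at rate at least $\kappa$ beyond $A+1$. It follows that
$$\int_A^\infty p_\mu\le(1+1/\kappa)\,p_\mu(A)\le\int_0^Ap_\mu,\qquad p_\mu(A)\le\tfrac12 .$$
So $p_\mu\in\mathcal C$ for a suitable $C_\kappa$. The map $\mu\mapsto p_\mu$ is weakly continuous on $\mathcal C$, because the primitive of $\psi$ is continuous with polynomial growth. Schauder's theorem provides a fixed point $\rho$, which solves (5) with $b=\psi*\rho$.

The second bound of (6) follows from the decay just described. Also $\|b\|_q\le C$, so that $1\ge\int_0^1\rho\ge c\rho(0)$, which is the first bound. By induction, the identities $b^{(j)}=\psi*\rho^{(j)}$ and $\rho'=-2b\rho$ give
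$$\|b^{(j)}\|_q\le C_j,\qquad|\rho^{(j)}(y)|\le C_je^{-\kappa|y|/2}. \tag{22}$$

Before completing the proof, we establish an inequality for this solution $\rho$. It follows the Wasserstein dissipation method of Bolley *et al.* (2013). Since $\psi$ may be bounded, we combine it with a Cheeger-type inequality, in the manner of Bobkov and Houdré (1997).

**Lemma 7.1.** *Let $p$ be a centered probability density with moments of all orders. Suppose that $p$ is absolutely continuous, positive a.e., and that $\int p'^2/p<\infty$. Let $Q$ be the increasing map transporting $\rho$ to $p$, and $S=Q^{-1}$. Then*
$$\int(y-S(y))\Big(\frac{p'}{2p}+\psi*p\Big)p\,dy\ \ge\ \frac D2,\qquad D:=\rho\Big[\frac{(Q'-1)^2}{Q'}\Big]. \tag{23}$$
*If $\int e^{\lambda|y|}p\le M$, then $D\ge c\,W_2(p,\rho)^{2+2\delta}$ for every $\delta>0$, where $c>0$ depends only on $\kappa,q,\lambda,M,\delta$.*

*Proof.* The map $S$ is $C^1$, with $S'=p/\rho(S)>0$ a.e. So $Q$ is locally absolutely continuous. Put $\xi(x)=Q(x)-x$. Integration by parts gives
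$$\int(y-S)p'=\int(S'-1)p=\rho[1/Q'-1].$$
This is justified because $Sp$ and $Sp'$ are integrable and $S'p\ge0$. By (20) and a similar integration by parts,
$$\int(y-S)(\psi*p)\,p\ge\rho[\xi b]=\tfrac12\rho[Q'-1].$$
These two relations give (23).

For the second claim, (6) implies $\int_y^\infty\rho\le C\rho(y)$ for $y\ge0$. By Fubini's theorem, $\rho[|f-f(0)|]\le C\rho[|f'|]$ for locally absolutely continuous $f$. We apply this to $f=N(\eta)$, where $\eta=\xi-\xi(0)$ and $N(u)=\sqrt{1+u^2}-1$. Note that $|N'|\le1$ and $N'^2\le2N$.

With $\Lambda=(Q'-1)^2/Q'$ we have $\xi'^2\le\Lambda(1+|\xi'|)$, hence $|\xi'|\le\sqrt\Lambda+\Lambda$. Therefore
$$\rho[N(\eta)]\le C\big(\sqrt{2\rho[N(\eta)]\,D}+D\big),$$
which gives $\rho[N(\eta)]\le CD$.

Since $\rho[\xi]=0$, we have $W_2^2(p,\rho)=\rho[\xi^2]\le\rho[\eta^2]=\rho[N(\eta)(N(\eta)+2)]$. All moments of $\eta$ are bounded, because $\xi(0)$ is the median of $p$. Hölder's inequality yields $W_2^2\le C\rho[N(\eta)]^{1/(1+\delta)}$. □

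**Proof of Proposition 3.1: uniqueness and (ii).** If $p$ is another solution of (5), the left side of (23) vanishes. So $Q'=1$, and $p=\rho$ because both are centered. The continuity of $\psi\mapsto(\rho_\psi,b_\psi)$ follows from uniqueness, (22) and dominated convergence. Clearly $b_\psi$ is odd and nonzero.

*The linearized equation.* For $a\in\mathbb R$, consider odd smooth functions $v$, with derivatives of polynomial growth, such that
$$v=\psi*(a\rho+\sigma),\qquad\sigma=-2(J-\rho[J])\rho,\qquad J(y)=\int_0^yv. \tag{24}$$
We claim that $a=0$ forces $v=0$. Put $\xi=\rho^{-1}\int_y^\infty\sigma$. This function is odd, and has polynomial growth by (6). From $\sigma=-(\xi\rho)'$ we get $\xi'-2b\xi=2(J-\rho[J])$, hence $v=\frac12\xi''-b\xi'-b'\xi$. Multiplying by $\xi\rho$ and integrating,
$$\rho[v\xi]+\rho[b'\xi^2]=-\tfrac12\rho[\xi'^2].$$
On the other hand, $v=-d\psi*(\xi\rho)$ and $b'=d\psi*\rho$, where the Stieltjes measure $d\psi$ is even and nonnegative. So the same quantity equals
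$$\tfrac12\iint(\xi(y)-\xi(y-z))^2\rho(y)\rho(y-z)\,dy\,d\psi(z)\ge0.$$
Thus $\xi$ is constant and odd, so $\xi=0$ and $v=0$.

*Difference quotients.* Let $\psi_n\to\psi$ in $\mathcal K_\kappa$ and $0\ne\delta_n\to0$, decreasing $\kappa$ if necessary. Let $(\rho_n,b_n)$ and $(\tilde\rho_n,\tilde b_n)$ correspond to $\psi_n$ and $(1+\delta_n)\psi_n$. Set
$$\eta_n=\|\tilde b_n-b_n\|_{q+1}+|\delta_n|\to0,\qquad v_n=\frac{\tilde b_n-b_n}{\eta_n},\qquad\sigma_n=\frac{\tilde\rho_n-\rho_n}{\eta_n},\qquad J_n(y)=\int_0^yv_n.$$
We have $\tilde\rho_n=\rho_ne^{-2\eta_n(J_n-c_n)}$ for a constant $c_n$. Relative entropy being nonnegative, $\tilde\rho_n[J_n]\le c_n\le\rho_n[J_n]$, so $c_n$ is bounded. Hence
$$|\sigma_n|\le2|J_n-c_n|(\rho_n+\tilde\rho_n)\le C(1+|y|)^{q+2}e^{-\kappa|y|}.$$
Moreover,
$$v_n=\psi_n*\big((\delta_n/\eta_n)\tilde\rho_n+\sigma_n\big),\qquad\sigma_n'=-2v_n\tilde\rho_n-2b_n\sigma_n.$$
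By induction, $\|v_n^{(j)}\|_q\le C_j$ for all $j$.

Along a subsequence, therefore, $v_n\to v$ in $\|\cdot\|_{q+1}$ and $\delta_n/\eta_n\to a$. The limit solves (24) and satisfies $\|v\|_{q+1}+|a|=1$. By the claim, $a\ne0$ and $v/a$ is the unique solution $d_\psi$ of (24) with $a=1$. So $(\tilde b_n-b_n)/\delta_n\to d_\psi$ in $\|\cdot\|_{q+1}$ along the whole sequence.

Taking $\psi_n=\psi$ proves differentiability. Taking $\delta_n$ so small that the quotient is within $1/n$ of $d_{\psi_n}$ proves continuity. By compactness, $\|d_\psi\|_{q+1}=1/|a|-1$ is bounded, and tameness follows from the bounds on $v_n$. Finally, $d_\psi=0$ would give $\psi*\rho=0$ in (24), which is false. □

**Proof of Theorem 3.1.** Let $m_t=\mathbb E_\theta X_t$ and $\psi=\beta\psi_\varepsilon\in\mathcal K_\kappa$. By Proposition 2.1, $m_t$ is bounded, and by (19), $m_t'=\mathbb E_\theta V(\alpha,X_t)$. For $s\le T/\tau$, put $Y_s=(X_{\tau s}-m_{\tau s})/r$ and call $\nu_s$ its law. Then
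$$dY_s=\big(f_s(Y_s)-\psi*\nu_s(Y_s)\big)ds+dB_s,\qquad Y_0=0, \tag{25}$$
where $B_s=\tau^{-1/2}W_{\tau s}$ and $f_s(y)=\frac\tau r\big(V(\alpha,m_{\tau s}+ry)-m'_{\tau s}\big)$. Note that $\mathbb EY_s=\mathbb Ef_s(Y_s)=0$ and $f_s'\le L\tau$.

*Step 1: exponential moments.* For $u>0$ and all $v$,
$$|\sinh u-\sinh v|\ge\frac{\sinh u}{2u}\,|u-v|.$$
This is checked separately for $v\ge0$, for $-u\le v<0$ and for $v<-u$. By symmetry and Jensen's inequality, a centered variable $U$ and an independent copy $\bar U$ satisfy
$$\mathbb E|\sinh U-\sinh\bar U|\ge\tfrac12\mathbb E|\sinh U|\ge\tfrac12(\mathbb E\cosh U-1).$$

Let $l=l(s)=l_0e^{-L\tau s}$ and $M(s)=\mathbb E\cosh(lY_s)$. If $|y-\bar y|<1$, then $|\sinh ly-\sinh l\bar y|\le le^l\cosh ly$. If $|y-\bar y|\ge1$, then $|\psi(y-\bar y)|\ge\kappa$. By (19),
$$\mathbb E[\sinh(lY_s)\,\psi*\nu_s(Y_s)]\ge\frac\kappa2\Big(\frac{M-1}2-le^lM\Big).$$
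The function $L\tau y-f_s(y)$ is nondecreasing and centered under $\nu_s$. Hence
$$\mathbb E[\sinh(lY_s)f_s(Y_s)]\le L\tau\,\mathbb E[Y_s\sinh(lY_s)].$$
In Itô's formula this last term is cancelled by the derivative of $l$. For $l_0$ small, depending only on $\kappa$, we get
$$M'\le-\frac{l\kappa}2\Big(\frac{M-1}2-le^lM\Big)+\frac{l^2}2M\le\frac{l\kappa}8(2-M).$$
Thus $M\le2$, while $l\ge l_0e^{-LT}$.

Taylor's formula now gives $\|f_s(Y_s)\|_{L^2}\le C\tau$ and $|m_t'-V(\alpha,m_t)|\le Cr^2$. By Gronwall's lemma, $|m_t-x_t(\alpha)|\le Cr^2$. This proves (8), and also
$$|Z_{\tau s}-Y_s|\le Cr=C\tau\varphi(r)\le C'\tau. \tag{26}$$

*Step 2: relaxation.* We use two published results.

- Consider a probability solution of $\partial_sp=\frac12p''-(ap)'$ with finite initial entropy and $\iint(a^2+y^2)p\,dy\,ds<\infty$. Then $p_s$ is absolutely continuous for a.e. $s$, and $\int p_s'^2/p_s$ is locally integrable in $s$ (Bogachev *et al.*, 2015, Theorem 7.4.1).
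- Suppose that $\partial_sp+(vp)'=0$, with finite second moments and $\iint v^2p\,dy\,ds<\infty$. Then $w(s)=W_2^2(p_s,\rho)$ is absolutely continuous, and $w'=2\int(y-S_s)v_sp_s$ a.e., where $S_s$ is the optimal map from $p_s$ to $\rho$ (Ambrosio *et al.*, 2008, Theorems 8.3.1 and 8.4.7).

For $s>0$, $\nu_s$ has an a.e. positive density $p_s$, by Proposition 2.1. Its entropy is finite, by the bound preceding (21). Both results therefore apply on compact subintervals of $(0,T/\tau)$, with $v=f_s-\psi*p_s-p_s'/(2p_s)$ and $\rho=\rho_\beta$. Lemma 7.1 gives
$$w'\le-cw^{1+\delta}+C\tau\sqrt w.$$
For $C_1$ large, $\tilde w=(w-C_1\tau^{2/(1+2\delta)})_+$ satisfies $\tilde w'\le-\frac c2\tilde w^{1+\delta}$. As $w$ is bounded, it follows that
$$w(s)\le C\big((1+s)^{-1/\delta}+\tau^{2/(1+2\delta)}\big). \tag{27}$$
By (26), the same bound holds for $W_2^2(\mu_{\tau s},\rho_\beta)$, where $\mu_t$ is the law of $Z_t$.

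*Step 3: the drift.* Let $\mu,\nu$ be atomless laws with a bounded exponential moment and distribution functions $F,G$. Then $|F-G|(x)\le Cd_K(\mu,\nu)^{1-\delta}e^{-c|x|}$. Since $\psi*(\mu-\nu)=d\psi*(F-G)$ and $d\psi([j,j+1])\le C(1+|j|)^q$, we get
$$\|\psi*\mu-\psi*\nu\|_q\le C\,d_K(\mu,\nu)^{1-\delta}. \tag{28}$$

Next, if $\nu$ has a density bounded by $K$, then $d_K(\mu,\nu)^3\le3K^2W_2^2(\mu,\nu)$. Indeed, for $u$ between $G(x)$ and $F(x)$ we have $|F^{-1}(u)-G^{-1}(u)|\ge|u-G(x)|/K$, and it suffices to integrate the square.

Take $\delta=1/28$, so that $\frac{2(1-\delta)}{3(1+2\delta)}=\frac35$. Then (27) and (28) give
$$\|\psi*\mu_t-b_\beta\|_q\le C\big((1+t/\tau)^{-9}+\tau^{3/5}\big). \tag{29}$$
Finally,
$$e_t^\theta(z)=\psi*\mu_t(z)-b_\beta(z)-\frac\tau r\big(V(\alpha,x_t(\alpha)+rz)-V(\alpha,x_t(\alpha))\big), \tag{30}$$
and the last term is $O(\tau)$ in some norm $\|\cdot\|_k$. This proves (10). □

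**Proof of Corollary 3.1.** The bound on $\mathcal Rg$ follows from (6); for $y<0$, replace $\int_y^\infty$ by $-\int_{-\infty}^y$ in (12). The function $U(y)=\int_0^y\mathcal Rg$ has a locally Lipschitz derivative and solves $\frac12U''-b_\beta U'=-(g-\rho_\beta[g])$ a.e. Apply the Itô–Krylov formula to $c(t)U(Z_t)$, using (11). The difference in (13) equals
$$\sqrt\tau\Big(\int_0^Tc'(t)U(Z_t)dt-c(T)U(Z_T)\Big)-\frac1{\sqrt\tau}\int_0^Tc(t)\,(e^\theta_tU')(Z_t)\,dt.$$
By (8) and (10), its $L^1$ norm is $O(\tau^{1/2}+\tau^{1/10})$. □

### 7.3. Proofs of Section 4

We write $\dot x_t=\dot x_t(\alpha)$. For a second parameter $\theta^\circ=(\alpha^\circ,\beta^\circ)$, Girsanov's formula reads
$$\log\frac{d\mathbb P_{\theta^\circ}}{d\mathbb P_\theta}=\int_0^TG_tdW_t-\frac12\int_0^TG_t^2dt,\qquad G_t=\frac{(a_{\theta^\circ}-a_\theta)(t,X_t)}\varepsilon. \tag{31}$$

**Proof of Theorem 4.2.** The quantities $\rho_\psi[b_\psi'^2]$ and $\rho_\psi[d_\psi^2]$ are positive and continuous on the compact set $\mathcal K_\kappa$. This bounds $I_\varepsilon$ and its inverse. By Corollary 3.1, the bracket of $\Delta_\varepsilon$ is $I_\varepsilon+o_P(1)$. The off-diagonal term vanishes because $b_\beta'\dot b_\beta$ is odd. The martingale central limit theorem gives the Gaussian limit.

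Let $\theta^\circ=\theta+\Gamma_\varepsilon h$. By (31), it remains to prove that
$$G_t-h_1\dot x_tb_\beta'(Z_t)+h_2\dot b_\beta(Z_t)\to0\quad\text{in }L^2(dt\otimes\mathbb P_\theta). \tag{32}$$
Set $Z_t^\circ=(X_t-x_t(\alpha^\circ))/r$. Since $\varepsilon\tau=r\sqrt\tau$, we have $Z_t^\circ=Z_t-\sqrt\tau h_1\dot x_t+O(r\tau)$. By (9),
$$G_t=O(\tau)-\frac{b_{\beta^\circ}(Z_t^\circ)-b_\beta(Z_t)}{\sqrt\tau}-\frac{E_t}{\sqrt\tau},\qquad E_t=e_t^{\theta^\circ}(Z_t^\circ)-e_t^\theta(Z_t).$$
By Proposition 3.1(ii) and (8), the middle term supplies the two main terms in (32), up to an error tending to $0$ in $L^2$. We must therefore show that
$$\frac1\tau\int_0^T\mathbb E_\theta E_t^2\,dt=\int_0^{T/\tau}\mathbb E_\theta E_{\tau s}^2\,ds\to0.$$
By (10), the integrand is bounded, and the integral over $s\ge s_0$ is at most $C(s_0^{-3}+\tau^{1/5})$. So it suffices to prove that $\mathbb E_\theta E_{\tau s}^2\to0$ for each fixed $s>0$.

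Let $\mu$ and $\mu^\circ$ be the laws of $(X_{\tau s}-x_{\tau s}(\alpha))/r$ under $\theta$ and $\theta^\circ$. By (30),
$$E_{\tau s}=\beta\psi_\varepsilon*(\mu^\circ-\mu)(Z_{\tau s})+o_{L^2}(1).$$
Solve (25) for $\theta$ and $\theta^\circ$ with the same Brownian motion. By (20) and Step 1 above,
$$\frac d{ds}\mathbb E(Y_s-Y_s^\circ)^2\le C(\tau+|\beta-\beta^\circ|).$$
The laws $\mu,\mu^\circ$ are those of $Y_s,Y_s^\circ$, translated by $O(\sqrt\tau)$. Hence $W_2(\mu,\mu^\circ)\to0$. Inequality (21) holds for $Y_s$ uniformly in $\varepsilon$, so $d_K(\mu,\mu^\circ)\to0$ as well. We conclude by (28). □

**Proof of Proposition 4.1.** Here $\psi_\varepsilon=\varphi$, and
$$\check\beta=\frac{\int_0^T\varphi(Z_t)\,\beta\varphi*\mu_t(Z_t)\,dt-\sqrt\tau\int_0^T\varphi(Z_t)dW_t}{\int_0^T\varphi^2(Z_t)dt}\to\frac{\rho_\beta[\varphi b_\beta]}{\rho_\beta[\varphi^2]}$$
by (29) and Corollary 3.1. By (7), the limit has the form $c_\gamma\beta$.

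For $y>0$, concavity and subadditivity give $\frac12(\varphi(y+z)+\varphi(y-z))\le\varphi(y)$, with strict inequality when $|z|>y$. Hence $0<b_\beta<\beta\varphi$ on $(0,\infty)$, and $0<c_\gamma<1$. For $\gamma=0$, (4) gives $c_0=\mathbb E|U|=1/2$, with $U$ uniform on $[-1,1]$. □

**Proof of Proposition 4.2.** By [S] and compactness, $\|x(a)-x(\alpha)\|_{L^2[0,T]}\ge c|a-\alpha|$ on $\Theta_\alpha$. Also $\|x(\tilde\alpha)-x(\alpha)\|_{L^2}\le2\|X-x(\alpha)\|_{L^2}$. Hence, by (8),
$$\sup_{\theta\in\Theta}\mathbb E_\theta|\tilde\alpha-\alpha|\le Cr. \tag{33}$$
With probability tending to one, $\tilde\alpha$ is an interior point, and then
$$0=\int_0^TR_t\,\dot x_t(\tilde\alpha)\,dt=r\int_0^T\dot x_tZ_tdt-(\tilde\alpha-\alpha)\Sigma(\alpha)+O_P(r^2).$$
Corollary 3.1 with $g(y)=y$ shows that $\int_0^T\dot x_tZ_tdt=O_P(\sqrt\tau)$. Since $r^2=\varepsilon^2\tau$, the variable $A_\varepsilon=(\tilde\alpha-\alpha)/(\varepsilon\tau)$ is $O_P(1)$. Uniformly in $t$,
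$$\tilde Z_t:=R_t/r=Z_t-\sqrt\tau A_\varepsilon\dot x_t+o_P(\sqrt\tau). \tag{34}$$

For $c\in C^1[0,T]$, put
$$\Xi_c(y)=\tau^{-1/2}\int_0^Tc(t)\Big(\mathbf 1_{Z_t\le y}-\int_{-\infty}^y\rho_\beta\Big)dt.$$
Apply Corollary 3.1 to $(1+|y|)^{k+2}\mathbf 1_{(y,\infty)}$ if $y\ge0$, and to $(1+|y|)^{k+2}\mathbf 1_{(-\infty,y]}$ if $y<0$. This gives $\mathbb E_\theta|\Xi_c(y)|\le C(1+|y|)^{-k-2}$. Integrating by parts, we obtain for every $k$
$$\sup_{\|g'\|_k\le1}\left|\tau^{-1/2}\int_0^Tc(t)\big(g(Z_t)-\rho_\beta[g]\big)dt\right|\le\int(1+|y|)^k|\Xi_c(y)|\,dy=O_P(1), \tag{35}$$
the supremum being over locally Lipschitz functions.

Let $K(y)=y\psi_\varepsilon(y)$. This function is locally Lipschitz on $\mathbb R$, with $\|K'\|_q\le1+q$. By (5), $\rho_\beta[yb_\beta]=1/2$. By (19), this means
$$\iint K(y-z)\rho_\beta(y)\rho_\beta(z)\,dy\,dz=1/\beta.$$
Before projection, $\tilde\beta$ is the reciprocal of $T^{-2}\iint K(\tilde Z_t-\tilde Z_s)\,ds\,dt$. By (34), replacing $\tilde Z$ by $Z$ costs $O_P(\sqrt\tau)$. With $\mu_Z=T^{-1}\int_0^T\delta_{Z_t}dt$, the remaining difference from $1/\beta$ is
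$$\int K*(\mu_Z+\rho_\beta)\,d(\mu_Z-\rho_\beta).$$
It is $O_P(\sqrt\tau)$ by (35), because $\|K'*(\mu_Z+\rho_\beta)\|_q=O_P(1)$. □

**Proof of Theorem 4.1.** Under (a), Proposition 4.2 gives (b), and (33) gives (c) since $r=\varepsilon\sqrt\tau$.

Suppose that (a) fails. Then $\varphi(\varepsilon)\le C\varepsilon$ along a sequence $\varepsilon\to0$. Along this sequence, [H2] gives
$$|\varphi(x)|\le C\varepsilon(1+|x|/\varepsilon)^q.$$
Let $\theta,\theta^\circ\in\Theta$ satisfy $|\alpha-\alpha^\circ|\le\varepsilon$. By Proposition 2.1, $(X_t-x_t(\alpha))/\varepsilon$ has bounded moments under both parameters. Thus $\mathbb E_\theta G_t^2\le C$ in (31), and the Kullback–Leibler divergence between $\mathbb P_\theta$ and $\mathbb P_{\theta^\circ}$ is at most some $C'$.

Every test between the two laws then has error probabilities summing to at least $e^{-C'}/2$ (Tsybakov, 2009, Lemma 2.6). Taking $\alpha^\circ=\alpha$ and $\beta^\circ\ne\beta$ rules out (b). Taking $\alpha^\circ=\alpha+\varepsilon$ rules out (c). □

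**Lemma 7.2.** *Let $g=g_\varepsilon$ be deterministic and $\hat g$ random. Suppose that both belong to a fixed tame family with probability tending to one, and that $\hat g-g\to0$ locally uniformly, in probability. Then, for $c\in C^1[0,T]$,*
$$\frac1{\sqrt\tau}\int_0^Tc\,\big(\hat g(\tilde Z_t)-\rho_\beta[\hat g]\big)dt=\int_0^Tc\,\mathcal Rg(Z_t)\,dW_t-A_\varepsilon\,\rho_\beta[g']\int_0^Tc\,\dot x_t\,dt+o_P(1),$$
$$\int_0^Tc\,\hat g'(\tilde Z_t)\,dt=\rho_\beta[g']\int_0^Tc\,dt+o_P(1).$$

*Proof.* By tameness, $\|\hat g'-g'\|_k=o_P(1)$ for some $k$. By (34) and Taylor's formula, for a larger $k$ and uniformly in $t$,
$$\hat g(\tilde Z_t)=\hat g(Z_t)-\sqrt\tau A_\varepsilon\dot x_tg'(Z_t)+o_P(\sqrt\tau)(1+|Z_t|)^k,$$
$$\hat g'(\tilde Z_t)=g'(Z_t)+o_P(1)(1+|Z_t|)^k.$$
Inequality (35), applied to $\hat g-g$, allows us to replace $\hat g(Z_t)-\rho_\beta[\hat g]$ by $g(Z_t)-\rho_\beta[g]$. We finish by applying Corollary 3.1 to $g$ and $g'$. □

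**Proof of Theorem 4.3.** *The parameter $\alpha$.* For a possibly random $\Phi$, put $\hat\psi(y)=\Phi(ry)/\varphi(r)$. We prove the expansion of $\hat\alpha(\Phi)$ under the following condition, for some fixed $\kappa'$:
$$\mathbb P_\theta(\hat\psi\in\mathcal K_{\kappa'})\to1,\qquad b_{\hat\psi}-b_\beta\to0\ \text{ locally uniformly, in probability.} \tag{36}$$
For $\Phi=\tilde\beta\varphi$, this condition follows from Propositions 3.1 and 4.2.

By (7), $g_{\hat\psi}(y)=r^3g_{\Phi/\varepsilon^2}(ry)$. Hence
$$\frac{\hat\alpha(\Phi)-\alpha}{\varepsilon\tau}=A_\varepsilon+\frac{\tau^{-1/2}\int_0^T\dot x_t(\tilde\alpha)\,g_{\hat\psi}(\tilde Z_t)\,dt}{\int_0^T\dot x_t(\tilde\alpha)^2\,g_{\hat\psi}'(\tilde Z_t)\,dt}.$$
Replacing $\dot x_t(\tilde\alpha)$ by $\dot x_t$ changes the numerator and denominator by $o_P(1)$.

The function $g_{\hat\psi}$ is odd, so $\rho_\beta[g_{\hat\psi}]=0$ *exactly*. This is why (36) needs no rate of convergence. For $g=g_{\beta\psi_\varepsilon}$ we have $g\rho_\beta=-\frac12(b_\beta'\rho_\beta)'$. Therefore
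$$\mathcal Rg=b_\beta',\qquad\rho_\beta[g']=2\rho_\beta[b_\beta g]=\rho_\beta[b_\beta'^2].$$
By Lemma 7.2, the numerator is $\Delta_{\varepsilon,1}-A_\varepsilon I_{\varepsilon,11}+o_P(1)$ and the denominator is $I_{\varepsilon,11}+o_P(1)$. This gives the first coordinate of (18).

*The parameter $\beta$.* We have $\mathcal R\chi_\beta=\dot b_\beta$, and $\rho_\beta[\chi_\beta']=0$ because $\chi_\beta$ is even. Integration by parts and Proposition 3.1(ii) give
$$\rho_\beta[\chi_{\tilde\beta}]=\rho_\beta\big[(b_{\tilde\beta}-b_\beta)\dot b_{\tilde\beta}\big]=(\tilde\beta-\beta)\rho_\beta[\dot b_\beta^2]+o_P(\sqrt\tau).$$
By Lemma 7.2,
$$\tau^{-1/2}\int_0^T\chi_{\tilde\beta}(\tilde Z_t)dt=-\Delta_{\varepsilon,2}+I_{\varepsilon,22}\,\frac{\tilde\beta-\beta}{\sqrt\tau}+o_P(1).$$
The denominator in the definition of $\hat\beta$ is $I_{\varepsilon,22}+o_P(1)$. This gives the second coordinate of (18). □

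### 7.4. Proof of Section 5

**Proof of Theorem 5.1.** (i) It suffices to check (36) for $\hat\psi(y)=\hat\Phi(ry)/\varphi(r)$.

By (34) and (35), the occupation measure of $\tilde Z$ is at $W_1$-distance $O_P(\sqrt\tau)$ from $\rho_\beta$. Since $\rho_\beta$ is uniformly bounded, their $d_K$-distance tends to $0$. The true function $\beta\varphi$ competes in the minimization, and $d_K$ is invariant under dilations. Using (7), we get
$$d_K(\rho_{\hat\psi},\rho_\beta)\to0\quad\text{in probability}. \tag{37}$$

By (6) and (37), the upper quartile of $\rho_{\hat\psi}$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Let $\ell$ solve $\ell\hat\psi(\ell)=1$. Then $\hat\psi^\ell\in\mathcal K_1$, so by (6) the upper quartile of its profile also lies in such a set. By (7), the ratio of these two quartiles is $\ell$. Hence $\ell$ and $1/\ell$ are bounded, and $\hat\psi\in\mathcal K_{\kappa'}$ for a fixed $\kappa'\le\kappa$.

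On the compact set $\mathcal K_{\kappa'}$, both $\rho_\psi$ and $b_\psi$ depend continuously on $\psi$, and $b_\psi=-\rho_\psi'/(2\rho_\psi)$ is determined by $\rho_\psi$. Thus $\rho_\psi\mapsto b_\psi$ is uniformly continuous, and (37) implies (36).

(ii) The preceding argument is unchanged. The kernels in $\mathcal K_{\kappa'}$ that are concave on $(0,\infty)$ form a compact set. It is therefore enough to show that $\psi\mapsto\rho_\psi$ is injective on this set.

Suppose that $\psi_1$ and $\psi_2$ have the same profile $\rho$. Then $(\psi_1-\psi_2)*\rho=0$. By concavity and monotonicity, each $\psi_i''$ is the sum of a compactly supported distribution and a finite measure. Its Fourier transform is therefore continuous. By (6), the Fourier transform of $\rho$ is analytic, so its zeros are isolated. It follows that $(\psi_1-\psi_2)''=0$, that is, $(\psi_1-\psi_2)(y)=cy$. Convolving with $\rho$ gives $c=0$.

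Hence (37) implies that $\hat\psi-\beta\psi_\varepsilon\to0$ locally uniformly on $(0,\infty)$, in probability. Since $\beta\psi_\varepsilon(y)\ge\kappa\min(1,y^q)$, the ratio tends to $1$. □
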